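\documentclass[aps,prapplied,onecolumn,notitlepage,longbibliography]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bbm}
\usepackage[colorlinks=true,allcolors=magenta]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\IPC}{C_{\mathrm{ip}}}
\newcommand{\IC}{C_{\mathrm{i}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The Least Innovation Capacity of a Noisy Reservoir}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The readout rank $d$ of a noisy reservoir splits into a predictable capacity $\IPC$ and an innovation capacity $\IC$. We ask how much of $\IC$ is forced by the noise, whatever the dynamics and the readout. For $n$ bits that flip independently at every step and receive one of $q$ input letters per step, the answer is set by a random minimum cut $\M=\min_{k\ge0}q^kJ_k$, where $J_k$ is $2^n$ times the probability of the flip pattern that occurred $k$ steps ago. Uniformly in $q$ and $d$, the least innovation fraction $\IC/d$ is $\Pr\{\M<d\}+o(1)$, and the largest value of $1+\IPC$ is $\E\min\{d,\M\}$ up to a polynomial factor in $n$. For a fixed alphabet, forced innovation sets in with a Gumbel profile, and the optimal $\IPC$ grows at the Shannon rate with an explicit second-order correction. Faster inputs raise the growth rate, up to the R\'enyi capacity of order two. We also prove the sharp inequality $1+\IPC\le(1+(1-2p)^2)^n$ at flip probability $p$, and a counterpart for phase oscillators at finite temperature. The optimal reservoirs use a periodic clock. In the law for $\IPC$, removing the clock costs at most half of the input rate.
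\end{abstract}

\maketitle

\section{Introduction}

A physical reservoir with $n$ binary degrees of freedom offers up to $2^n-1$ independent readouts. Without noise, each of them can contribute one unit to the information-processing capacity $\IPC$~\cite{dambre}. With noise, part of this budget is spent on fluctuations. Polloreno~\cite{innovation} named that part the innovation capacity $\IC$ and showed that $\IPC+\IC$ equals the readout rank. The identity leaves open how the rank can be divided. A designer may use error correction, nonlinear readouts and a well-chosen input law to move capacity from $\IC$ to $\IPC$. How much innovation capacity survives every such choice?

Earlier work mostly evaluates a given reservoir. There is a spectral formula for the noisy $\IPC$~\cite{hu,note}, and noise makes the rank bound strict~\cite{massar}. When every function of the state is read out, $\IPC$ is a $\chi^2$-information, whose value for uniform bits sent through one layer of noise is known~\cite{calmon}. An exponentially large $\IC$ is inferred in~\cite{innovation} from a polynomial bound on $\IPC$ argued in~\cite{restrictions} under physical restrictions. We impose no such restrictions and do not use that bound. The closest optimization over reservoirs that we know is~\cite{baumann}, which finds the scaling of the longest memory time of a quantum reservoir with a limited supply of fresh qubits.

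We solve the problem for bit-flip noise and arbitrary update maps, which may depend on time. Let $\IC^*$ be the least innovation capacity with $n$ bits, $q$ input letters and readout rank $d$, and let $\IPC^*=d-\IC^*$. Our main result is the min-cut law
\begin{equation}
\label{eq:main}
\frac{\IC^*}{d}=\Pr\{\M<d\}+o(1),\qquad
1+\IPC^*=n^{\pm O(1)}\,\E\min\{d,\M\},\qquad
\M=\min_{k\ge0}q^kJ_k .
\end{equation}
Informally, $J_k$ counts the messages that could pass the noise $k$ steps ago, and $q^k$ counts the inputs that have arrived since. The rank bound of~\cite{dambre} appears as one more cut. The expectation in \eqref{eq:main} can be dominated by rare runs of weak noise, so $\IPC^*$ can far exceed the number of messages that the reservoir can store reliably.

Section~\ref{sec:examples} gives two examples. In Sec.~\ref{sec:step} we find the exact effect of one noisy step, for bits and for phase oscillators, by reducing it to the maximum-diversity theorem of Leinster and Meckes~\cite{leinster}. In Sec.~\ref{sec:mincut} we prove \eqref{eq:main}. The construction there borrows random coding with threshold decoding~\cite{shannon,ppv}, decoding with erasures~\cite{forney}, and a specially protected message~\cite{borade}. Cascades of noisy channels and cut-set converses have been studied for communication~\cite{niesen,fong}, where the criterion is an error probability. In Sec.~\ref{sec:scaling} we evaluate the law in three regimes.

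\section{Two motivating examples}
\label{sec:examples}

Let each bit flip with probability $p\in(0,1/2)$ at each step, and put $\rho=1-2p$. We use the \emph{complete readout}, which consists of all $2^n-1$ nonconstant parities of the state.

Suppose first that $n$ uniform input bits are copied into the state at every step. The parities are orthonormal, and a parity of $k$ bits has predictable fraction $\rho^{2k}$. Hence
\begin{equation}
\label{eq:copy}
1+\IPC=(1+\rho^2)^n .
\end{equation}
In particular, small circuit size alone does not make $\IPC$ polynomial.

Suppose next that one uniform bit per step enters a shift register. Once the register is full, its $k$th bit has been exposed to noise $k$ times, so $1+\IPC=\prod_{k=1}^n(1+\rho^{2k})$. This is bounded in $n$.

At $p=0.1$ the first reservoir has capacity about $1.64^n$, and the second has capacity below $5$. We will see that no encoding improves the first. The second can be improved to about $1.445^n$, and no further in the exponent.

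\section{One Noisy Step}
\label{sec:step}

\subsection{Model and notation}

The state $s_t\in\{0,1\}^n$ and the readout evolve as
\begin{equation}
\label{eq:model}
s_t=F_t(s_{t-1},u_t,\xi)\oplus\eta_t,\qquad X_t=H(s_t),\qquad t\ge1 .
\end{equation}
The inputs $u_t$ take at most $q\ge2$ values and have any joint law. The variable $\xi$ contains $s_0$ and any auxiliary randomness. The flip patterns $\eta_t$ are independent with law $W(e)=p^{|e|}(1-p)^{n-|e|}$, where $|e|$ is the Hamming weight. The input sequence, $\xi$ and the flips are mutually independent. The maps $F_t$ and $H$ are arbitrary.

Let $U=(u_1,\dots,u_t)$, and let $h_1,\dots,h_d$ be an orthonormal basis in $L^2$ of the span of the centered readouts. The trace formulas of~\cite{innovation} read
\begin{equation}
\label{eq:cap}
\IPC=\sum_{j=1}^d\big\|\E[h_j\mid U]\big\|^2,\qquad \IC=d-\IPC .
\end{equation}
Adding the constant function to the basis adds one to the sum.

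\begin{definition}[Optimal capacities]
For $1\le d<2^n$, let $\IPC^*=\IPC^*(n,q,d)$ be the supremum of $\IPC$ over all times, input laws and reservoirs \eqref{eq:model} with readout rank $d$. Let $\IC^*=d-\IPC^*$.
\end{definition}

Since $s_t$ has full support, a readout can be enlarged to any rank below $2^n$, and this does not decrease $\IPC$. Keeping only the most predictable directions of a readout shows that $\IPC^*/d$ is nonincreasing in $d$.

Put $\beta=(1-p)/p$ and $J(e)=2^nW(e)=(1+\rho)^n\beta^{-|e|}$. We also write $J$ for the random variable $J(\eta)$, where $\eta$ has law $W$. Then $\ln J$ has mean $nR_1$ and variance $nV$, and $\E J=e^{nR_2}$, where
\begin{equation}
R_1=\ln2+p\ln p+(1-p)\ln(1-p),\qquad V=p(1-p)\ln^2\beta,\qquad R_2=\ln(1+\rho^2).
\end{equation}
These are the Shannon capacity, the dispersion and the order-two R\'enyi capacity of one noisy bit. Implied constants and the phrase ``for large $n$'' depend only on $p$, and on any other parameter that is declared fixed.

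\subsection{Bit flips}

The first lemma is a case of the maximum-diversity theorem~\cite{leinster}. We include a short version of the argument given there.

\begin{lemma}[Leinster and Meckes]
\label{lem:div}
Let $A$ be a symmetric positive semidefinite $N\times N$ matrix with positive entries and unit row sums. Every probability vector $g$ satisfies $\sum_i g_i/(Ag)_i\le N$. If $A$ is positive definite, equality holds only for uniform $g$.
\end{lemma}

\begin{proof}
Let $g$ maximize the sum, and put $r=Ag$. The sum is homogeneous of degree zero, so its partial derivatives vanish on the support of $g$:
\[
\frac1{r_i}=\sum_j\frac{A_{ij}g_j}{r_j^2}\qquad\text{whenever }g_i>0 .
\]
Choose $i$ in the support with $r_i$ largest. The right side is at least $(Ag)_i/r_i^2=1/r_i$, with equality only if $r$ is constant on the support. Hence $r$ is constant there, and the maximum equals $1/(g^\top Ag)$. If $g_0$ is the uniform vector, then $g^\top Ag=1/N+(g-g_0)^\top A(g-g_0)$. Both claims follow.
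\end{proof}

For a probability law $\mu$ on $\{0,1\}^n$ and $\theta\in(0,\infty]$, define
\begin{equation}
Q(\mu,\theta)=\sum_y\frac{\big(\mu*(W^2\1_{J\le\theta})\big)(y)}{(\mu*W)(y)},
\end{equation}
where $*$ is convolution and $W^2$ is the pointwise square.

\begin{lemma}[One-step bounds]
\label{lem:Q}
For every $\mu$ we have $Q(\mu,\infty)\le(1+\rho^2)^n$, with equality only for uniform $\mu$. For finite $\theta$,
\begin{equation}
\label{eq:Qbound}
Q(\mu,\theta)\le\min\big\{\theta,\ 4\beta\sqrt n\;\E\min\{J,\theta\}\big\}.
\end{equation}
\end{lemma}

\begin{proof}
For $0\le\lambda\le1$, the tilted law $W_\lambda=WJ^\lambda/\E J^\lambda$ flips bits independently with probability $p_\lambda=1/(1+\beta^{1+\lambda})$. If $\lambda>0$, then $p_\lambda<p$. Therefore $W=W_\lambda*A$, where $A$ flips bits independently with the probability $p'$ given by $1-2p'=\rho/(1-2p_\lambda)\in(0,1)$. Convolution with $A$ is a symmetric stochastic matrix with positive entries, and its eigenvalues are powers of $1-2p'$. Lemma~\ref{lem:div} with $g=\mu*W_\lambda$ gives
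\begin{equation}
\label{eq:ratio}
\sum_y\frac{(\mu*W_\lambda)(y)}{(\mu*W)(y)}\le2^n .
\end{equation}
This also holds trivially for $\lambda=0$. Since $W^2=2^{-n}(\E J)W_1$, the case $\lambda=1$ is the first claim. Equality forces $\mu*W_1$ to be uniform, and then $\mu$ is uniform because convolution with $W_1$ is invertible.

For finite $\theta$ we have $W^2\1_{J\le\theta}\le2^{-n}\theta^{1-\lambda}WJ^\lambda$. Hence \eqref{eq:ratio} gives $Q(\mu,\theta)\le\theta^{1-\lambda}\E J^\lambda$ for all $\lambda\in[0,1]$. The choice $\lambda=0$ gives the bound $\theta$. For the other bound, write $\E_\lambda$ for expectation under $W_\lambda$, so that
\begin{equation}
\label{eq:tilt}
\E\min\{J,\theta\}=\theta^{1-\lambda}\,\E J^\lambda\cdot
\E_\lambda\min\big\{(J/\theta)^{1-\lambda},(J/\theta)^{-\lambda}\big\}.
\end{equation}
Choose $\lambda\in[0,1]$ with $\E_\lambda\ln J=\ln\theta$ if there is one. Otherwise take $\lambda=0$ if $\ln\theta<\E_0\ln J$, and $\lambda=1$ if $\ln\theta>\E_1\ln J$. Under $W_\lambda$, a mode of the binomial weight $|\eta|$ lies within one of the mean. By Chebyshev's inequality it has probability at least $\frac34(2\sqrt n+1)^{-1}\ge1/(4\sqrt n)$. At that weight $|\ln J-\E_\lambda\ln J|\le\ln\beta$, so in all three cases the last minimum in \eqref{eq:tilt} is at least $1/\beta$. Thus $\theta^{1-\lambda}\E J^\lambda\le4\beta\sqrt n\,\E\min\{J,\theta\}$.
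\end{proof}

\begin{theorem}[Exact innovation floor]
\label{thm:floor}
Let $s_t=Z\oplus\eta_t$, where $\eta_t$ has law $W$ and is independent of $(Z,U)$, and where the input $U$ is arbitrary. Every readout satisfies $1+\IPC\le(1+\rho^2)^n$. For the complete readout,
\begin{equation}
\IC\ \ge\ 2^n-(1+\rho^2)^n,
\end{equation}
with equality if and only if $Z$ is uniform and is almost surely a function of $U$.
\end{theorem}

\begin{proof}
Let $\mu$ be the law of $Z$. For a function $h$ of $s_t$ we have $\E[h\mid U]=\E[\E[h\mid Z]\mid U]$, so $\|\E[h\mid U]\|\le\|\E[h\mid Z]\|$. Summing the squares over the orthonormal basis $\1_{s_t=y}/\sqrt{(\mu*W)(y)}$ gives $1+\IPC\le Q(\mu,\infty)$, and Lemma~\ref{lem:Q} applies. Equality requires uniform $\mu$. In that case the parities $\chi_S$ are an orthonormal basis, and the complete readout has
\[
1+\IPC=\sum_S\rho^{2|S|}\,\big\|\E[\chi_S(Z)\mid U]\big\|^2 .
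\]
This equals $(1+\rho^2)^n$ exactly when every $\chi_S(Z)$ is a function of $U$.
\end{proof}

The theorem is stronger than the known value of the R\'enyi capacity. That quantity minimizes over a reference law for the output~\cite{sibson}, whereas \eqref{eq:cap} is normalized by the true output law. Only the last layer of flips was used, so the theorem also covers single-shot measurements of quantum reservoirs with independent symmetric readout errors.

\subsection{Thermal phase noise}

The same reduction works for an analog state. It gives a sharp temperature bound for arbitrary nonlinear dynamics, complementing the linear tradeoff in~\cite{innovation}.

\begin{proposition}[Temperature ceiling for phase oscillators]
\label{prop:phase}
Let $s_t=Z+\sqrt T\,\eta$ in $(\R/2\pi\mathbb Z)^n$, where $T>0$ and $\eta$ is a standard Gaussian vector independent of $(Z,U)$. Every square-integrable readout satisfies
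\begin{equation}
1+\IPC\le\Big(\sum_{j\in\mathbb Z}e^{-Tj^2}\Big)^n .
\end{equation}
Fourier readouts approach this bound when $Z$ is uniform and a function of $U$.
\end{proposition}

\begin{proof}
Use normalized Haar measure. One coordinate of the noise has density $f(x)=\sum_ke^{-Tk^2/2}e^{ikx}$. Put
\[
c_0=\sum_je^{-Tj^2},\qquad c_1=\sum_je^{-T(j-1/2)^2},\qquad \phi(x)=\sum_ke^{-Tk^2/4}e^{ikx}.
\]
Completing the square shows that $f^2$ has Fourier coefficients $e^{-Tk^2/4}c_{k\bmod2}$. Since $\phi(0)=c_0+c_1$ and $\phi(\pi)=c_0-c_1$, the function
\[
a(x)=\frac{\phi(0)\phi(x)-\phi(\pi)\phi(x+\pi)}{2c_1}
\]
has the positive Fourier coefficients $e^{-Tk^2/4}c_0/c_{k\bmod2}$. Hence $f=(f^2/c_0)*a$ and $\int a=1$. By the Jacobi triple product, $\phi$ is positive, largest at $0$ and smallest at $\pi$. Therefore $a\ge0$.

Let $\mu$ be the law of $Z$, and put $g=\mu*(f^2/c_0)^{\otimes n}$ and $A=a^{\otimes n}$. The Hilbert-Schmidt norm of $h\mapsto\E[h\mid Z]$ bounds the capacity as in Theorem~\ref{thm:floor}, giving $1+\IPC\le c_0^n\int g/(g*A)$. The function $g$ is continuous and positive. Sample $g$ and the kernel $A+\epsilon$ on a finite grid subgroup, normalize, and apply Lemma~\ref{lem:div}. Refining the grid and then letting $\epsilon\downarrow0$ gives $\int g/(g*A)\le1$. Finally, if $Z$ is uniform and a function of $U$, the Fourier mode $k\in\mathbb Z^n$ has predictable fraction $e^{-T\|k\|^2}$. These fractions sum to $c_0^n$.
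\end{proof}

\section{The Min-Cut Law}
\label{sec:mincut}

We return to \eqref{eq:model}. Let $J_0,J_1,\dots$ be independent copies of $J$, and define
\begin{equation}
\M=\min_{k\ge0}q^kJ_k,\qquad \psi(x)=\Pr\{J\ge x\},\qquad
\Psi(x)=\Pr\{\M\ge x\}=\prod_{k\ge0}\psi(xq^{-k}).
\end{equation}
Because $J_0/J_k\le\beta^n$, the minimum is attained at some $k<K:=\lceil n\ln\beta/\ln q\rceil=O(n)$. Put
\begin{equation}
\B(q,d)=\E\min\{d,\M\},\qquad \Theta(q,d)=\max_{0<x\le d}x\Psi(x),\qquad x_0=e^{n\rho^2/2}.
\end{equation}
We have $R_1=\sum_{j\ge1}\rho^{2j}/(2j(2j-1))>\rho^2/2$. Hoeffding's inequality and a union bound over $k<K$ therefore give $\Psi(x_0)=1-e^{-\Omega(n)}$. Also $\B=\int_0^d\Psi\le1+\Theta\ln d$. Hence, for large $n$,
\begin{equation}
\label{eq:BTheta}
\tfrac12\le\Theta\le\B\le3n\,\Theta .
\end{equation}
These definitions and bounds apply to every real $q\ge\sqrt2$.

\subsection{An upper bound for every reservoir}

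We split the probability space according to which past step is the bottleneck. Each part is then bounded at its own step.

\begin{proposition}[Cut bound]
\label{prop:upper}
For every reservoir \eqref{eq:model} of readout rank $d$ and every $x>0$,
\begin{equation}
\sqrt{\IPC}\ \le\ \sqrt{d\,\Psi(x)}+K\sqrt{\min\big\{x,\ 4\beta\sqrt n\;\E\min\{x,\M\}\big\}} .
\end{equation}
\end{proposition}

\begin{proof}
We may assume $t\ge K$, by prepending steps whose outcome is ignored. Realize $J_k$ as $J(\eta_{t-k})$ for $k<K$. Let $E_*=\{\M\ge x\}$. Let $E_k$ be the event that $\M<x$ and that $k$ is the first index attaining the minimum. These $K+1$ events form a partition, and they are independent of $U$. For an event $E$ put $c(E)=\sum_j\|\E[h_j\1_E\mid U]\|^2$. The triangle inequality gives
\[
\sqrt{\IPC}\le\sqrt{c(E_*)}+\sum_{k<K}\sqrt{c(E_k)} .
\]
By conditional Cauchy-Schwarz, $c(E_*)\le d\,\Pr(E_*)=d\,\Psi(x)$.

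Fix $k<K$. Let $\omega$ collect $\xi$ and all flips except $\eta_{t-k}$, and let $U'$ be the last $k$ inputs. Write $Y=s_{t-k}=Z(U,\omega)\oplus\eta_{t-k}$. Each $h_j$ is a function of $(\omega,U',Y)$. If $\mu_{\omega,v}$ is the law of $Z$ given $\omega$ and $U'=v$, this triple has law
\[
P(d\omega)\,P(v)\,(\mu_{\omega,v}*W)(y).
\]
Fix an input history $u$ of positive probability that ends in $v$. Then $\E[h_j\1_{E_k}\mid U=u]$ is the inner product, under this law, of $h_j$ with
\[
b_u(\omega,v',y)=\1_{v'=v}\,
\frac{W(e)\,\1_{E_k}(\omega,e)}{P(v)\,(\mu_{\omega,v}*W)(y)},
\qquad e=y\oplus Z(u,\omega).
\]
On $E_k$ we have $J(e)\le\theta(\omega)$, where
\[
q^k\theta(\omega)=\min\Big\{x,\ \min_{i<K,\ i\ne k}q^iJ_i\Big\}.
\]
Apply Bessel's inequality, average over $u$ given $v$, and then sum over $v$. The factors $P(v)$ cancel, leaving
\[
c(E_k)\le\sum_uP(u)\,\|b_u\|^2\le\sum_{v:\,P(v)>0}\E_\omega\,Q\big(\mu_{\omega,v},\theta(\omega)\big).
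\]
The last sum has at most $q^k$ terms. Moreover $q^k\theta\le x$ and $q^k\min\{J_k,\theta\}=\min\{x,\M\}$, and $J_k$ is independent of $\omega$. Equation~\eqref{eq:Qbound} now gives
$c(E_k)\le\min\{x,\,4\beta\sqrt n\,\E\min\{x,\M\}\}$.
\end{proof}

\subsection{A reservoir that meets the bound}

The reservoir below stores a growing block of inputs and re-encodes it at every step. It may fail most of the time, but it detects its failures. The next lemma shows why detection matters. We write $\bot$ for a declared failure.

\begin{lemma}[From decoders to readouts]
\label{lem:dec}
Let $w$ be a function of $U$ that takes each value with probability at most $\zeta$. Let $\hat w$ be a function of $s_t$ that returns a possible value of $w$ or $\bot$. Put $P_{\rm c}=\Pr\{\hat w=w\}$ and $P_{\rm a}=\Pr\{\hat w\ne\bot\}$. For each $1\le d<2^n$, some readout of rank $d$ has
\begin{equation}
1+\IPC\ \ge\ \frac{P_{\rm c}^2}{P_{\rm a}\,(1/d+\zeta)},
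\end{equation}
where $0/0$ is read as $0$.
\end{lemma}

\begin{proof}
Distribute the values of $w$ among $d$ classes $B_j$, always adding to a class of least probability. Each class ends with probability at most $1/d+\zeta$. Read out the indicators $f_j=\1_{\hat w\in B_j}$, and enlarge the readout to rank $d$ if needed. Put $a_j=\E f_j$ and $g_j=\Pr\{\hat w=w\in B_j\}$. Then
\[
g_j\le\E\big[\E[f_j\mid U]\,\1_{w\in B_j}\big]\le\big\|\E[f_j\mid U]\big\|\,(1/d+\zeta)^{1/2}.
\]
The functions $f_j/\sqrt{a_j}$ with $a_j>0$ are orthonormal. Therefore
$(1/d+\zeta)(1+\IPC)\ge\sum_jg_j^2/a_j\ge P_{\rm c}^2/P_{\rm a}$,
where the last step is Cauchy-Schwarz.
\end{proof}

Since $R_2<\rho^2$, we can fix $\delta\in(0,\rho/2)$ such that
\begin{equation}
\label{eq:delta}
2(\rho/2-\delta)^2>R_2-\rho^2/2 .
\end{equation}
Put $\epsilon_n=e^{-2n(\rho/2-\delta)^2}$. Call a word \emph{heavy} if its weight is at least $(1/2-\delta)n$. By Hoeffding's inequality, a flip pattern is heavy with probability at most $\epsilon_n$. For large $n$, a uniform word is heavy with probability at least $1-n^{-2}$.

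\begin{proposition}[Accumulating reservoir]
\label{prop:lower}
Let $n$ be large and suppose that $\Psi(x/q)\ge\epsilon_n$. For each $1\le d<2^n$, some reservoir with independent uniform inputs and readout rank $d$ has
\begin{equation}
1+\IPC\ \ge\ \Big(1-\frac7n\Big)\frac{\Psi(x)}{1/d+4n^2/x}.
\end{equation}
\end{proposition}

\begin{proof}
The claim is trivial if $x<n^2$ or $\Psi(x)=0$, so assume $n^2\le x<2^n$. Choose $L$ with $q^{L-1}\le x/n^2<q^L$, and put $m=\lfloor x/(n^2q^{L-1})\rfloor$. Then $L\le n$ and $1\le m<q$. For $1\le\ell\le L$ define
\begin{equation}
\label{eq:levels}
w_\ell=(u_1\bmod m,u_2,\dots,u_\ell),\qquad
\theta_\ell=xq^{\ell-L},\qquad
\psi_\ell=\psi(\theta_\ell),\qquad
P_\ell=\psi_1\cdots\psi_\ell,
\end{equation}
with $P_0=1$. The message $w_\ell$ has $M_\ell=mq^{\ell-1}\le\theta_\ell/n^2$ possible values. Each value of $w_L$ has probability at most $2/M_L\le4n^2/x$. Also $P_L\ge\Psi(x)$, and $P_{\ell-1}\ge\Psi(x/q)\ge\epsilon_n$ for $\ell\le L$.

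\emph{Dynamics.} Draw an independent uniform codeword $c_\ell(w)\in\{0,1\}^n$ for every level $\ell$ and every message $w$ of that level. Say that $y$ \emph{matches} $c_\ell(w)$ if $J(y\oplus c_\ell(w))\ge\theta_\ell$. Put $D_\ell(y)=w$ if $y$ is heavy and $c_\ell(w)$ is the only codeword of level $\ell$ that it matches. If there is no such $w$, put $D_\ell(y)=\bot$. The update maps are
\[
F_1(s,u)=c_1(u\bmod m),\qquad
F_{\ell+1}(s,u)=
\begin{cases}
c_{\ell+1}(D_\ell(s),u),&D_\ell(s)\ne\bot,\\
0^n,&D_\ell(s)=\bot.
\end{cases}
\]

\emph{One step.} A fixed word matches a uniform codeword of level $\ell$ with probability
$\E[J^{-1}\1_{J\ge\theta_\ell}]\le\psi_\ell/\theta_\ell$.
It therefore matches one of at most $M_\ell$ such codewords with probability at most $\psi_\ell/n^2$. Condition on the inputs and on all earlier flips and codewords. We obtain three estimates, averaged over $\eta_\ell$ and the codewords of level $\ell$.

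If $c_\ell(w)$ is written, then $s_\ell$ is uniform and is independent of $\eta_\ell$ and the other codewords. Hence $D_\ell(s_\ell)=w$ with probability at least $\psi_\ell(1-2/n^2)$. In the same case, $D_\ell(s_\ell)\ne\bot$ with probability at most $\psi_\ell(1+1/n^2)$. If $0^n$ is written, then $s_\ell=\eta_\ell$, and $D_\ell(s_\ell)\ne\bot$ with probability at most $\epsilon_n\psi_\ell/n^2\le P_\ell/n^2$.

\emph{All steps.} Let $a_\ell$ be the probability that $D_\ell(s_\ell)\ne\bot$, averaged over codebooks, and put $a_0=1$. The last two estimates give
\[
1+\frac{a_\ell}{P_\ell}\le\Big(1+\frac1{n^2}\Big)\Big(1+\frac{a_{\ell-1}}{P_{\ell-1}}\Big),
\qquad\text{so}\qquad
a_L\le(2e^{1/n}-1)P_L\le\Big(1+\frac3n\Big)P_L .
\]
Take $w=w_L$ and $\hat w=D_L(s_L)$. The codebook average of $P_{\rm a}$ is $a_L$. By the first estimate, the average of $P_{\rm c}$ is at least $(1-2/n)P_L$. Cauchy-Schwarz over codebooks gives
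\[
\E\big[P_{\rm c}^2/P_{\rm a}\big]\ge(\E P_{\rm c})^2/\E P_{\rm a}\ge(1-7/n)\,\Psi(x).
\]
Fix a codebook that does at least this well, and apply Lemma~\ref{lem:dec} with $\zeta=4n^2/x$.
\end{proof}

The map $F_1$ ignores the state. Repeating $F_1,\dots,F_L$ periodically therefore gives a reservoir whose memory is at most $n$ steps and which is read once per period.

\subsection{The optimal split}

\begin{theorem}[Min-cut law]
\label{thm:main}
Fix $p\in(0,1/2)$. For large $n$, uniformly in $q\ge2$ and $1\le d<2^n$,
\begin{gather}
\frac{\IC^*}{d}=\Pr\{\M<d\}+O\big(n^{-1/2}\ln^{3/2}n\big),\label{eq:outage}\\
\frac{\E\min\{d,\M\}}{30\,n^3}\ \le\ 1+\IPC^*\ \le\ O(n^{5/2})\,\E\min\{d,\M\}.\label{eq:mean}
\end{gather}
\end{theorem}

\begin{proof}
The upper bound in \eqref{eq:mean} is Proposition~\ref{prop:upper} with $x=d$, since $d\,\Psi(d)\le\B$ and $1\le2\B$.

For the lower bound, let $x\le d$ attain $\Theta$. If $x\le x_0$, then $\Psi(x/q)\ge1/2$. Otherwise $x_0<d$. Maximality and Markov's inequality then give
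\[
\tfrac12x_0\le x\Psi(x)=x\psi(x)\,\Psi(x/q)\le e^{nR_2}\,\Psi(x/q).
\]
By \eqref{eq:delta}, in both cases $\Psi(x/q)\ge\epsilon_n$ for large $n$. Proposition~\ref{prop:lower} yields $1+\IPC^*\ge\Theta/(10n^2)$, and \eqref{eq:BTheta} completes the proof of \eqref{eq:mean}.

For \eqref{eq:outage}, we show that
\begin{equation}
\label{eq:sandwich}
\Psi(n^4d)-O(1/n)\ \le\ \IPC^*/d\ \le\ \Psi(d/n^4)+O(1/n).
\end{equation}
The upper bound is Proposition~\ref{prop:upper} with $x=d/n^4$. For $d\ge n$, the lower bound is trivial if $\Psi(n^4d)<\epsilon_n$. Otherwise it follows from Proposition~\ref{prop:lower} with $x=n^4d$. At $d=n$ this gives $\IPC^*/d\ge1-O(1/n)$, because $n^5\le x_0$. Monotonicity of $\IPC^*/d$ then covers $d<n$. By Lemma~\ref{lem:anti} in the appendix, both sides of \eqref{eq:sandwich} equal $\Psi(d)+O(n^{-1/2}\ln^{3/2}n)$.
\end{proof}

The upper bounds on $\IPC$ hold in particular for time-invariant dynamics. Proposition~\ref{prop:auto} in the appendix gives a time-invariant reservoir that attains $\B(\sqrt q,d)$ up to a polynomial factor. Thus a clock is worth at most a doubling of the input rate $\ln q$ in \eqref{eq:mean}.

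\section{Scaling Laws and Innovation Geometry}
\label{sec:scaling}

Put $\sigma=\sqrt{nV}$, and let $\bar\Phi$ be the upper tail of the standard normal law. We use two classical estimates for sums of bounded independent identically distributed variables~\cite[Chaps.~V and VIII]{petrov}. The nonuniform Berry-Esseen bound and Cram\'er's moderate-deviation theorem give, respectively,
\begin{align}
\big|\psi(e^{nR_1+z\sigma})-\bar\Phi(z)\big|&=O\big(n^{-1/2}(1+|z|)^{-3}\big)&&\text{uniformly for }z\in\R,\label{eq:BE}\\
1-\psi(e^{nR_1-y\sigma})&=(1+o(1))\,\bar\Phi(y)&&\text{uniformly for }0\le y\le\ln n.\label{eq:MD}
\end{align}

\subsection{The onset of forced innovation}

\begin{corollary}[Gumbel onset]
\label{cor:gumbel}
Fix $q$ and $z\in\R$. If $\ln d=nR_1-\sqrt{nV(\ln n-2\ln\ln n-2z)}+O(1)$, then
\begin{equation}
\frac{\IC^*}{d}\ \longrightarrow\ 1-\exp\Big(-\frac{\sqrt{V/2\pi}}{\ln q}\,e^z\Big).
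\end{equation}
\end{corollary}

\begin{proof}
Write $d=e^{nR_1-y\sigma}$ and $y_k=y+k\ln q/\sigma$. Every factor of $\Psi(d)=\prod_{k<K}\psi(e^{nR_1-y_k\sigma})$ tends to one, uniformly in $k$. The factors with $y_k>\ln n$ contribute $O(K\bar\Phi(\ln n))=o(1)$ to $-\ln\Psi(d)$. Apply \eqref{eq:MD} to the others and compare the monotone sum with an integral:
\[
-\ln\Psi(d)=(1+o(1))\frac{\sigma}{\ln q}\int_y^\infty\bar\Phi(v)\,dv+o(1).
\]
The integral is asymptotic to $e^{-y^2/2}/(\sqrt{2\pi}\,y^2)\sim e^z/\sqrt{2\pi n}$. Now use \eqref{eq:outage}.
\end{proof}

\subsection{Complete readout with a fixed alphabet}

\begin{corollary}[Shannon rate and second-order term]
\label{cor:second}
Fix $q$, let $d=2^n-1$, and define $z_q$ by $\bar\Phi(z_q)=1/q$. Then
\begin{equation}
\ln\IPC^*=nR_1+\kappa(q)\sqrt{nV}+O(\ln n),\qquad
\kappa(q)=z_q+\frac1{\ln q}\int_{-\infty}^{z_q}\ln\bar\Phi(v)\,dv .
\end{equation}
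\end{corollary}

\begin{proof}
By \eqref{eq:BTheta} and \eqref{eq:mean}, it suffices to evaluate $\Theta$. The constraint $x\le d$ is inactive for large $n$, because $J\le(1+\rho)^n$. Comparing $x$ with $x/q$ shows that a maximizer has $\psi(x)\ge1/q$. Writing $x=e^{nR_1+z\sigma}$, we may therefore assume $z\le z_q+1$.

In this range all factors of $\Psi(x)$ are bounded away from zero. Their standardized arguments form a grid of spacing $\ln q/\sigma$. By \eqref{eq:BE}, replacing every factor by its Gaussian value changes $\ln\Psi(x)$ by $O(1)$ in total. Since $\ln\bar\Phi$ is monotone, replacing the resulting sum by an integral costs another $O(1)$. Thus, uniformly for $z\le z_q+1$,
\[
\ln\big(x\Psi(x)\big)=nR_1+\sigma\Big(z+\frac1{\ln q}\int_{-\infty}^z\ln\bar\Phi(v)\,dv\Big)+O(1).
\]
The expression in parentheses is concave, and its derivative vanishes at $z_q$.
\end{proof}

The coefficient $\kappa$ is negative for binary input, with $\kappa(2)\approx-0.69$, and increases without bound as $q$ grows. The evaluation of $\Theta$ also holds for noninteger $q$. By Proposition~\ref{prop:auto}, time-invariant reservoirs therefore reach the same rate $R_1$, with a second-order coefficient between $\kappa(\sqrt q)$ and $\kappa(q)$.

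The two corollaries also constrain the ellipsoid geometry of~\cite{innovation}. Fix $q$ and $\tau\in(0,1)$, and let $L_\tau$ count the whitened principal directions whose innovation fraction is at least $\tau$. The other $d-L_\tau$ directions form a readout with innovation fraction below $\tau$. Corollary~\ref{cor:gumbel} and the monotonicity of $\IC^*/d$ give, for every reservoir,
\begin{equation}
d-L_\tau\le\exp\big(nR_1-(1-o(1))\sqrt{nV\ln n}\big).
\end{equation}
This is negligible compared with the optimum in Corollary~\ref{cor:second}. A reservoir near that optimum thus holds almost all of its predictable capacity inside its $\tau$-innovation subspace.

\subsection{Fast inputs}

Let $\Lambda(\lambda)=\ln[p(1-\rho)^\lambda+(1-p)(1+\rho)^\lambda]$, so that $\E J^\lambda=e^{n\Lambda(\lambda)}$. The rate function $I(y)=\sup_{\lambda\ge0}[\lambda y-\Lambda(\lambda)]$ vanishes exactly for $y\le R_1$.

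\begin{corollary}[From the Shannon rate to the R\'enyi rate]
Fix $a>0$ and $0<b\le\ln2$. If $q=\lceil e^{an}\rceil$ and $d=\lceil e^{bn}\rceil-1$, then
\begin{equation}
\label{eq:exponent}
\frac1n\ln\IPC^*\ \longrightarrow\ \mathcal E(a,b):=\max_{y\le b}\Big[y-\sum_{k\ge0}I(y-ka)\Big].
\end{equation}
For the complete readout, $\mathcal E(a,\ln2)=R_2$ if and only if $a\ge\Lambda'(1)-R_1$. As $a\downarrow0$,
\begin{equation}
\mathcal E(a,\ln2)=R_1+\tfrac23\sqrt{2Va}+O(a).
\end{equation}
\end{corollary}

\begin{proof}
Here $K$ is bounded, so rounding $q$ and $d$ changes $\B$ by a bounded factor. Cram\'er's theorem gives $-n^{-1}\ln\psi(e^{ny})\to I(y)$. The convergence is uniform for $y\le\ln(1+\rho)$, because these functions are monotone, vanish below $\ln(1-\rho)$, and have a continuous limit. For larger $y$ both sides are infinite. Substituting into $\Theta$ and using \eqref{eq:BTheta} and \eqref{eq:mean} proves \eqref{eq:exponent}.

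We have $y-I(y)\le\Lambda(1)=R_2$, with equality only at $y=\Lambda'(1)<\ln2$. At that point the remaining terms of the sum vanish exactly when $\Lambda'(1)-a\le R_1$.

For small $a$, a maximizer has $y\ge R_1$, and comparison with $y-a$ gives $I(y)\le a$. Hence $v=y-R_1=O(\sqrt a)$. In this range $I(R_1+v)=v^2/(2V)+O(v^3)$, so the sum in \eqref{eq:exponent} equals $v^3/(6Va)+O(a)$. The maximum of $v-v^3/(6Va)$ over $v\ge0$ is $\frac23\sqrt{2Va}$.
\end{proof}

At $p=0.1$ the threshold $\Lambda'(1)-R_1$ is about $0.193$. Roughly $0.28n$ fresh input bits per step therefore suffice to reach the exponent of the copying reservoir \eqref{eq:copy}, which uses $n$.

\section{Conclusion}

For a reservoir of noisy bits, the unavoidable innovation capacity is governed by one random variable, the minimum cut $\M$. Its distribution function gives the least innovation fraction at each readout rank. Its truncated mean gives the largest predictable capacity, up to a polynomial factor. The law yields the rank at which innovation becomes unavoidable and the growth of $\IPC^*$ at every input rate. When the input is unrestricted, the optimum is known exactly for every $n$, both for bits and for diffusing phases.

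The upper bounds apply to all dynamics. The matching constructions use random codes, and we make no claim that they can be implemented efficiently. For time-invariant reservoirs we have determined $\IPC^*$ only up to replacing $q$ by $\sqrt q$, and we have not determined their onset profile. Whether a clock strictly lowers the least innovation capacity remains open.

\appendix
\section{Technical results}

\begin{lemma}[Anti-concentration of the minimum cut]
\label{lem:anti}
Uniformly in $q\ge2$ and $y>0$, we have $\Psi(y)-\Psi(n^4y)=O(n^{-1/2}\ln^{3/2}n)$.
\end{lemma}

\begin{proof}
For large $n$ and $1\le v\le np+2\sqrt{n\ln n}+1$,
\[
\frac{\Pr\{|\eta|=v-1\}}{\Pr\{|\eta|=v\}}=\frac{v\beta}{n-v+1}\le1+O\big(\sqrt{\ln n/n}\big).
\]
Weights above $np+2\sqrt{n\ln n}$ have total probability at most $n^{-8}$. Put $G=1-\psi$. The event $\{J<y\}$ is an upper tail of $|\eta|$, and multiplying $y$ by $\beta$ lowers its threshold by one. Hence
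\[
G(\beta y)\le\big(1+O(\sqrt{\ln n/n})\big)G(y)+n^{-8}.
\]
Iterating $O(\ln n)$ times gives $G(n^4y)-G(y)\le\epsilon\,G(y)+n^{-7}$, with $\epsilon=O(n^{-1/2}\ln^{3/2}n)$.

Put $G_k=G(yq^{-k})$. If $y\le\M<n^4y$, then $q^kJ_k\in[y,n^4y)$ for some $k<K$, and all other cuts are at least $y$. Therefore
\[
\Psi(y)-\Psi(n^4y)\le\epsilon\sum_{k<K}G_k\prod_{i<K,\ i\ne k}(1-G_i)+Kn^{-7}.
\]
The sum is the probability that exactly one of $K$ independent events occurs, so it is at most one.
\end{proof}

\begin{proposition}[Reservoirs without a clock]
\label{prop:auto}
For large $n$, every $q\ge2$ and every $1\le d<2^n$, there is a time-invariant reservoir $s_t=F(s_{t-1},u_t,\xi_t)\oplus\eta_t$ with independent uniform inputs, independent identically distributed coins $\xi_t$ and a fixed readout of rank $d$, such that
\begin{equation}
1+\IPC\ \ge\ \frac{\B(\sqrt q,d)}{135\,n^7}
\end{equation}
for every initial state and every $t\ge n$.
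\end{proposition}

\begin{proof}
Let $x\le d$ attain $\Theta(\sqrt q,d)$. By \eqref{eq:BTheta} we may assume $x\ge n^3$. Define $L$, $m$, the quantities \eqref{eq:levels} and the random codewords as in Proposition~\ref{prop:lower}, with alphabet size $q$ and with $n^3$ in place of $n^2$.

Put $D(y)=(\ell,w)$ if $c_\ell(w)$ is the only codeword of any level that $y$ matches, and $D(y)=\bot$ if there is no such pair. The coin orders a restart with probability $1/n$. If there is no restart and $D(s)=(\ell,w)$ with $\ell<L$, the reservoir writes $c_{\ell+1}(w,u)$. Otherwise it writes $c_1(u\bmod m)$. The target message is
\[
w=(u_{t-L+1}\bmod m,\ u_{t-L+2},\dots,u_t).
\]
Put $\hat w=w'$ if $D(s_t)=(L,w')$, and $\hat w=\bot$ otherwise.

\emph{Acceptance.} Call a codebook \emph{good} if every $z\in\{0,1\}^n$ satisfies
\[
\sum_{w'}\Pr\nolimits_\eta\{z\oplus\eta\text{ matches }c_L(w')\}\le n\,\psi(x).
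\]
A good codebook has $P_{\rm a}\le n\psi(x)$. For fixed $z$, the terms of the sum are independent functions of the codewords. Each is at most $\psi(x)$, because $\{J\ge x\}$ has the largest $W$-probability among sets of its size. Their means add up to at most $M_L\psi(x)/x\le\psi(x)$. The exponential Markov inequality bounds the probability of a violation at $z$ by $e^{e-1-n}$. A union bound over $z$ shows that the codebook is good with probability $1-o(1)$.

\emph{Correctness.} Let $E$ be the event that the coin orders a restart at time $t-L+1$ and at no later time up to $t$, and that $J(\eta_{t-L+\ell})\ge\theta_\ell$ for all $\ell\le L$. It is independent of the codebook, and $\Pr(E)\ge P_L/(en)$. Let $w_\ell$ be the prefix of $w$ of length $\ell$. Given the inputs and flips, the probability that one of the $L$ words $c_\ell(w_\ell)\oplus\eta_{t-L+\ell}$ matches a codeword other than its own is at most $L^2/n^3\le1/n$. If $E$ occurs and there is no such match, then $\hat w=w$.

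The probability that both of these events occur and that the codebook is good is at least $(1-o(1))P_L/(en)$. Some good codebook therefore has $P_{\rm c}\ge P_L/(3n)$. The events used involve only the last $L$ steps, so the same codebook works for every initial state and every $t\ge n$.

Lemma~\ref{lem:dec} with $\zeta=4n^3/x$ now gives $1+\IPC\ge xP_L^2/(45n^6\psi(x))$. Since $\psi$ is nonincreasing,
\[
\frac{P_L^2}{\psi(x)}\ge\psi(x)\prod_{k\ge1}\psi(xq^{-k})^2\ge\prod_{k\ge0}\psi(xq^{-k/2}).
\]
Thus $1+\IPC\ge\Theta(\sqrt q,d)/(45n^6)$, and \eqref{eq:BTheta} finishes the proof.
\end{proof}

\end{document}
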